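# Reinforcement Learning with Non-Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for reinforcement learning with general utilities rely on concavity. Many criteria of interest, including mean–variance and conditional value at risk, are not concave. In this paper we remove the assumption. A learner follows one trajectory of length $T$ in an unknown Markov decision process with $S$ states, $A$ actions and diameter $D$. It is scored by an arbitrary Wasserstein-Lipschitz function of the empirical distribution of its outcomes. For every compact outcome space and all $T$ beyond a polynomial threshold, we show that the minimax regret is $(DSA\kappa/T)^{1/3}$ up to logarithmic factors, where $\kappa$ is an explicit packing coefficient of the space. It is constant for scalar outcomes, of order $S^{1-1/d}$ in dimension $d$, and equal to $S$ for general functions of the state–action frequencies.

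## 1 Introduction

In average-reward reinforcement learning, a learner controls an unknown Markov decision process (MDP) along a single trajectory and tries to collect a large mean reward. The mean is often a poor summary of that trajectory. The operator of a power plant also cares about fluctuations in output, and the operator of a network cares about the worst few percent of delays. Such criteria are functions of the *empirical distribution* of the outcomes, and are known as general utilities.

The usual assumption on a general utility is concavity. It ensures that a mixture of good behaviors is good, so the learner may keep revising its plan. Risk criteria tend to have the opposite curvature. Two behaviors can each produce a constant reward while any alternation between them has a large variance. Exploration is then costly even when every behavior tried is optimal.

Concave utilities have been studied in bandits [2], in episodic and discounted MDPs [9, 14], and in the single-trajectory model of this paper [6]. The difference between scoring the realized and the expected distribution is examined in [17]. For mean–variance criteria in MDPs, [4, 8, 23] study planning with a known model. The closest learning results without concavity concern bandits. Sani, Lazaric and Munos [19] identified the variance caused by mixing arms, and obtained a mean–variance regret of order $T^{-1/3}$ by exploring and then committing. Vakili and Zhao [21] proved that this exponent is optimal. Cassel, Mannor and Zeevi [5] treat a wide class of criteria, assuming that a single arm is optimal. To our knowledge, the minimax regret in an unknown MDP was not known even for the variance.

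In this paper we determine it for the whole class of Lipschitz utilities, on every compact outcome space. Up to logarithms, the main cases are as follows.

| Utilities | Minimax regret per round |
|---|---|
| Lipschitz criteria of a scalar reward, or the variance alone | $(DSA/T)^{1/3}$ |
| Lipschitz criteria of outcomes in $[0,1]^d$ | $(DS^{2-1/d}A/T)^{1/3}$ |
| Lipschitz functions of the state–action frequencies | $(DS^2A/T)^{1/3}$ |

Section 2 defines the problem. Section 3 gives the algorithm and its guarantee, and Section 4 gives the matching lower bound. Section 5 explains the dependence on the outcome space, and Section 6 concludes. All proofs are in the appendices.

## 2 MDPs with General Utilities

We consider an MDP with at most $S\ge2$ states, $A\ge2$ actions and unknown transition laws $P_z$, where $z=(s,a)$ is a state–action pair. Its diameter is at most the integer $D$: any state can be reached from any other within $D$ expected steps. Each pair produces an outcome $\phi(z)$ in a compact metric space $\mathcal X$ of diameter 1. The learner knows $\phi$, $D$ and the horizon $T$. It generates one trajectory $z_1,\dots,z_T$ without resets, and $\hat\mu_T$ denotes the empirical distribution of these pairs.

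**Definition 1.** A *utility* is a function $U$ on the probability measures on $\mathcal X$ that is 1-Lipschitz for the Wasserstein distance $W_1$. It is known to the learner. For a distribution $\mu$ on pairs, $f(\mu)$ is the utility of the law of $\phi(z)$ under $z\sim\mu$.

On $[0,1]$, this includes, after scaling, mean–variance, conditional value at risk and every distortion risk measure with a Lipschitz distortion. With the discrete metric and an injective $\phi$, it includes every function of $\mu$ that is 1-Lipschitz in total variation. By Kantorovich duality,
$$|f(\mu)-f(\nu)|\le\|\mu-\nu\|_{\mathcal R}:=\max_{r\in\mathcal R}\langle \mu-\nu,r\rangle,\qquad \mathcal R=\{g\circ\phi:\ g\text{ is 1-Lipschitz},\ |g|\le\tfrac12\}.$$
The set $\mathcal R$ is convex, compact and symmetric.

For a function $h$ on states, let $\mathrm{sp}(h)=\max h-\min h$ and $\partial h(s,a)=h(s)-P_{s,a}h$. The achievable long-run frequencies form the polytope $\Omega(P)$ of distributions $\nu$ with $\langle\nu,\partial h\rangle=0$ for all $h$.

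**Definition 2.** The *regret* of a learner is
$$R_T=f^*-\mathbb E f(\hat\mu_T),\qquad f^*=\max_{\nu\in\Omega(P)}f(\nu).$$

This is the benchmark used for concave utilities in [6]. The next lemma shows that even a policy that knows $P$ can barely exceed it.

**Lemma 1.** *Under any policy there is a random $\nu\in\Omega(P)$ with $\mathbb E\|\hat\mu_T-\nu\|_{\rm TV}\le D\sqrt{S/T}$. In particular, $\mathbb Ef(\hat\mu_T)\le f^*+D\sqrt{S/T}$.*

The outcome space enters our bounds through one number.

**Definition 3.** Let $\delta_k$ be the largest $\delta$ such that $\mathcal X$ contains $k$ points at pairwise distances at least $\delta$, with $\delta_k=0$ if $|\mathcal X|<k$. The *packing coefficient* is
$$\kappa=\max_{2\le k\le S}k\,\delta_k .$$

We always have $2\le\kappa\le S$. A discrete space with at least $S$ points has $\kappa=S$. For $[0,1]^d$ with the supremum metric, $\delta_k=1/(\lceil k^{1/d}\rceil-1)$, so $S^{1-1/d}\le\kappa\le2S^{1-1/d}$.

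Throughout, $L=\ln T$, and $c,C$ are positive absolute constants that may change from line to line. We assume
$$T\ge C_0(DSA)^6\tag{1}$$
for a sufficiently large absolute constant $C_0$.

## 3 The Cover–Commit Algorithm

In this section we give an algorithm that first learns $\Omega(P)$ in the seminorm $\|\cdot\|_{\mathcal R}$ and then steers its trajectory towards a single point.

### 3.1 The Algorithm

For a reward vector $r$, let $\rho(r)=\max_{\nu\in\Omega(P)}\langle\nu,r\rangle$ be the optimal gain. Since the diameter is finite, there is a bias function $h_r$ solving the optimality equation (see [18] or [12, Chapter 38])
$$\rho(r)+h_r(s)=\max_a\{r(s,a)+P_{s,a}h_r\}.\tag{2}$$
We fix one solution for each $r$, and call a policy *greedy* if it attains the maxima. For an estimated model $\hat P$ we write $\hat\rho(r)$ and $\hat h_r$. The parameters are
$$\varepsilon=\Big(\frac{DSA\kappa L^4}{T}\Big)^{1/3},\quad B_0=6DS,\quad B=\Big\lceil \frac D\varepsilon\Big\rceil,\quad \tau=B_0\Big\lceil\frac{\varepsilon T}{B_0}\Big\rceil,\quad n_0=\lceil CD^4S^3AL\rceil .$$

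> **Phase 1 (warm-up).** For each pair $z$, run UCRL2 [10] for $n_0$ steps with the indicator of $z$ as reward and confidence parameter $T^{-2}$. Let $P^1$ be the resulting empirical model.
>
> **Phase 2 (cover).** Play $\tau/B_0$ blocks of length $B_0$. In each block, follow a greedy policy of $P^1$ for the reward $1/n(z)$, where $n(z)$ counts the visits to $z$ before the block. Let $\hat P$ be the empirical model at the end.
>
> **Phase 3 (commit).** Choose $\hat\nu\in\arg\max_{\Omega(\hat P)}f$ and set $r_1=0$. Let $M$ be the number of full blocks of length $B$ that remain. For $b=1,\dots,M$:
> 1. Follow a greedy policy of $\hat P$ for $r_b$ during block $b$. Let $\hat\mu^b$ be the empirical distribution of the block.
> 2. Let $r_{b+1}$ be the Euclidean projection of $r_b+\sqrt{SA/(8M)}\,(\hat\nu-\hat\mu^b)$ onto $\mathcal R$.

*Figure 1: Cover–Commit. It acts arbitrarily in leftover rounds, or if an estimated model has infinite diameter.*

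Committing after a fixed exploration period follows [19]. Rewards of order $1/n$ were used for episodic exploration in [15], and the coverage criterion below is an average-reward version of the one in [13]. Phase 3 does not play the stationary policy of $\hat\nu$, which may mix arbitrarily slowly. It approaches $\hat\nu$ by online gradient ascent [1, 24], as is done with episodic reward-free planners in [16].

### 3.2 Theoretical Analysis

From now on, $n(z)$ denotes the count at the end of Phase 2. We measure coverage by
$$\Gamma=\rho(1/n)=\max_{\nu\in\Omega(P)}\sum_z\frac{\nu(z)}{n(z)}.$$

**Lemma 2.** *There is an event $\mathcal E_1$, determined by Phase 1 and of probability at least $1-2/T$, such that $\mathbb E[\Gamma\,\mathbb 1_{\mathcal E_1}]\le4SAL/\tau$.*

This bound has no factor $D$, although reaching a state may take $D$ steps.

Call a model $P'$ *accurate* if $\max_z\|P'_z-P_z\|_1\le1/B_0$. Call a distribution $\mu$ *balanced* if $|\langle\mu,\partial h\rangle|\le \mathrm{sp}(h)/B_0$ for all $h$. The main step of the analysis is the following uniform error bound.

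**Lemma 3.** *There is an event $\mathcal E_2\subseteq\mathcal E_1$, determined by Phases 1 and 2 and of probability at least $1-3/T$, on which $\hat P$ is accurate and the following holds. For every $r\in\mathcal R$ and every balanced $\mu$ with $\langle\mu,r\rangle\ge\rho(r)-1/S$,*
$$\big\langle\mu,|(\hat P-P)\hat h_r|\big\rangle\le\eta:=CL\big(\sqrt{D\kappa L\Gamma}+DSL\Gamma\big).$$

The proof is by chaining [7]. The difficulty is that the bias is not a continuous function of the reward. We show that it is nevertheless Hölder continuous in a weaker sense. If two rewards differ by $\alpha$, the difference of their biases has one-step variance $O(D\alpha)$ on average under any nearly optimal behavior.

**Theorem 1.** *Under (1), for every utility and every MDP as above, Cover–Commit satisfies*
$$R_T\le C\Big(\frac{DSA\,\kappa\,\ln^4T}{T}\Big)^{1/3}.$$

**Remark 1 (the bound).** Confidence sets for whole transition vectors would give $S$ in place of $\kappa$. A single net of $\mathcal R$ does not remove this factor even for scalar outcomes, since its logarithmic size can be of order $\min\{S,1/\varepsilon\}$. Chaining yields the rate $(DSA/T)^{1/3}$ for all Lipschitz risk criteria at once.

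**Remark 2 (computation).** The algorithm uses $f$ once, to maximize it over a known polytope. An additive error in this maximization adds the same amount to the regret. We do not claim that this step is efficient for every utility.

## 4 The Lower Bound

Our hard instances offer a known safe behavior and many unknown pairs, called *arms*. Either every arm is slightly worse than the safe behavior, or one is slightly better. Each pull has a constant cost if the learner ends up choosing the safe behavior. This is the mechanism behind the bandit results of [19, 21], and the next lemma states it in the form we need.

Consider MDPs with a common $f$ that differ only in the transitions of $K$ arms. Arm $i$ has a parameter $v^i\in V^-\cup V^+$, where $V^\pm$ are finite multisets. Each pull of it produces an independent draw from a law $Q_{v^i}$, which determines the next state. An instance is *null* if all parameters are in $V^-$, and *planted* if exactly one is in $V^+$. Let $a(\nu)$ be the mass that $\nu$ gives to the arms.

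**Lemma 4.** *Let $\gamma>0$ and let $m$ be an integer with $\gamma T\le Km/4$. Suppose that:*

1. *in null instances, $f^*-f(\nu)\ge\frac1{32}\min\{a(\nu),\gamma\}$ for all $\nu\in\Omega(P)$;*
2. *in planted instances, $f^*-f(\nu)\ge\gamma/16$ for all $\nu\in\Omega(P)$ with $a(\nu)\le2\gamma$;*
3. *the uniform mixtures of $Q_v^{\otimes m}$ over $V^-$ and over $V^+$ are within $1/4$ in total variation.*

*Then every learner has $R_T\ge\gamma/128-2D\sqrt{S/T}$ on some instance.*

**Theorem 2.** *Let $S\ge16$, $A\ge2$ and $D\ge32\lceil\log_AS\rceil$, and assume (1). For every $\mathcal X$ there is a utility such that every learner has*
$$R_T\ge c\Big(\frac{DSA\,\kappa}{T}\Big)^{1/3}$$
*on some MDP with at most $S$ states, $A$ actions and diameter at most $D$. For $\mathcal X=[0,1]$, the bound also holds when the criterion is the negative empirical variance.*

**Remark 3 (the bound).** Theorems 1 and 2 match up to $\ln^{4/3}T$ for each outcome space. For a general space, the hard utility may depend on $S,A,D,T$. For the discrete metric, the factor $S^2A$ parallels the cost of reward-free exploration in episodic MDPs [11]. Here it arises from one utility that is announced in advance.

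**Remark 4 (the benchmark).** Both theorems remain true if $f^*$ is replaced by the best expected utility of a policy that knows $P$. For Theorem 1 this follows from Lemma 1. In the hard instances, $f(\mu)\ge f^*+\langle\mu-\nu^*,r\rangle$ for a maximizer $\nu^*$ and some $r$ of span at most 1. The greedy policy for $r$ therefore achieves at least $f^*-D/T$.

## 5 Discussion

The coefficient $\kappa$ differs from what independent sampling suggests. Estimating a distribution on $k$ points at mutual distance $\delta$, to accuracy $\gamma$ in $W_1$, takes about $k\delta^2/\gamma^2$ samples. One might therefore expect $\max_k k\delta_k^2$, which is bounded for outcomes in the plane. The correct coefficient is $\max_k k\delta_k$, which is of order $\sqrt S$ there.

To see why, consider $k$ states whose outcomes are $\delta$ apart, and a test function that separates them by about $\delta$. Each state may hold the process for $D/\delta$ steps. This does not increase the diameter if there are shortcuts into and out of these states, and a toll of order $D$ makes the shortcuts unprofitable. The biases of the states then differ by about $D$, and the states are entered at rate $\delta/D$. The variance per step is thus $\delta D$, whereas holding times of order $D$ would give $\delta^2D$. Appendix C.3 turns this example into a proof, and Lemma 3 shows that no MDP is worse.

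## 6 Conclusions

We determined the minimax regret of single-trajectory reinforcement learning with arbitrary Lipschitz utilities, up to logarithms and for horizons satisfying (1). Three questions remain.

**Short horizons.** We did not optimize the threshold (1). The regret below it is open, as is the exact logarithmic factor.

**Prior knowledge.** Our algorithm uses the horizon and a bound on the diameter. We have not determined the cost of ignoring either.

**Random outcomes.** If each pair emits an outcome from an unknown law, estimating those laws adds a second source of error. Its interaction with $\kappa$ remains to be characterized.

## A Frequencies and Planning

### A.1 Basic Facts

Equation (2) says that $\partial h_r\ge r-\rho(r)$, with equality on greedy pairs. Summing this inequality along a fastest route between two states gives the standard bound
$$\mathrm{sp}(h_r)\le D\,w(r),\qquad w(r):=\rho(r)-\min_z r(z).\tag{3}$$

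Let $\mu$ be the expected empirical distribution of a block of $B'$ steps, conditional on the past. Telescoping gives
$$|\langle\mu,\partial h\rangle|\le\mathrm{sp}(h)/B'\quad\text{for all }h.\tag{4}$$
Thus $\mu$ is balanced if $B'\ge B_0$. Every element of $\Omega(P)$ is also balanced.

We use a total-variance bound of the kind found in [3]. Let $\mathbb Vu(z)$ be the variance of $u$ under $P_z$. Then
$$\mathbb Vu(z)=-\partial(u^2)(z)+(u(s)+P_zu)\,\partial u(z).$$
Centering $u$ so that $|u|\le\mathrm{sp}(u)/2$, we obtain for balanced $\mu$
$$\langle\mu,\mathbb Vu\rangle\le\mathrm{sp}(u)\,\langle\mu,|\partial u|\rangle+\frac{\mathrm{sp}(u)^2}{4B_0}.\tag{5}$$

*Proof (Lemma 1).* Let $Y=\sum_{t\le T}(\mathbf 1_{s_t}-P_{z_t})$, a vector whose entries sum to zero. By the minimax theorem and (3),
$$\min_{\nu\in\Omega(P)}\|\hat\mu_T-\nu\|_{\rm TV}=\max_{0\le r\le1}\{\langle\hat\mu_T,r\rangle-\rho(r)\}\le\sup_{0\le r\le1}\langle\hat\mu_T,\partial h_r\rangle\le\frac{D\|Y\|_1}{2T}.$$
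Write $Y=\mathbf 1_{s_1}-\mathbf 1_{s_{T+1}}+\sum_t(\mathbf 1_{s_{t+1}}-P_{z_t})$. The last sum is a martingale with expected squared Euclidean norm at most $T$. Hence $\mathbb E\|Y\|_1\le2+\sqrt{ST}\le2\sqrt{ST}$. The second claim follows from $\|\cdot\|_{\mathcal R}\le\|\cdot\|_{\rm TV}$. ∎

### A.2 Planning in an Accurate Model

**Lemma 5.** *Let $\hat P$ be any accurate model and $r$ any reward. Then $\hat P$ has diameter at most $2D$. With $w=w(r)$ and $e=(\hat P-P)\hat h_r$,*
$$\mathrm{sp}(\hat h_r)\le3Dw,\qquad\|e\|_\infty\le\frac w{4S},\qquad|\hat\rho(r)-\rho(r)|\le\frac w{4S}.$$
*Every balanced $\mu$ supported on greedy pairs of $(\hat P,r)$ satisfies $\langle\mu,r\rangle\ge\rho(r)-w/S$.*

*Proof.* Accuracy gives $|(\hat P_z-P_z)u|\le\mathrm{sp}(u)/(12DS)$ for all $u$. Let $u$ be the minimal expected hitting time of a target state under $P$. Outside the target, the fastest policy decreases $u$ by 1 per step in expectation under $P$, hence by at least $1/2$ under $\hat P$. So $\hat P$ has diameter at most $2D$.

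For $\nu\in\Omega(\hat P)$,
$$\langle\nu,r\rangle-\rho(r)\le\langle\nu,\partial h_r\rangle=\langle\nu,(\hat P-P)h_r\rangle\le w/(12S).$$
Thus $\hat\rho(r)\le\rho(r)+w/(12S)$. Applying (3) to $\hat P$ gives the span bound, and the bound on $e$ follows.

The optimality equation of $\hat P$ reads
$$\partial\hat h_r\ge r-\hat\rho(r)+e,\quad\text{with equality on greedy pairs}.\tag{6}$$
Integrating against a maximizer $\nu_r\in\Omega(P)$ of $\langle\cdot,r\rangle$ gives
$$\rho(r)-\hat\rho(r)\le\langle\nu_r,|e|\rangle,\tag{7}$$
which is at most $w/(4S)$. Finally, for $\mu$ as in the statement,
$$\langle\mu,r\rangle=\hat\rho(r)+\langle\mu,\partial\hat h_r\rangle-\langle\mu,e\rangle\ge\rho(r)-\frac{w}{4S}-\frac w{2S}-\frac w{4S}.\qquad∎$$

## B Cover–Commit Theoretical Analysis

Assumption (1) and $2\le\kappa\le S$ imply
$$\varepsilon\le\frac1{6S},\qquad SAn_0\le\varepsilon T,\qquad B_0\le B\le\varepsilon T,\qquad\varepsilon T\le\tau\le2\varepsilon T.$$
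So at most $4\varepsilon T$ rounds lie outside the blocks of Phase 3, and $M\ge\varepsilon T/(3D)$.

We generate the transitions from each pair by reading an independent i.i.d. list. A concentration inequality that holds for all prefixes of length at most $T$ then applies to the adaptively chosen counts.

### B.1 Coverage

*Proof (Lemma 2).* By Bernstein's inequality and a union bound, with probability at least $1-1/T$ the empirical law $P^{(n)}_z$ of the first $n$ transitions from $z$ satisfies
$$|P^{(n)}_z(s')-P_z(s')|\le C\big(\sqrt{P_z(s')L/n}+L/n\big)\quad\text{for all }z,s'\text{ and }n\le T.\tag{8}$$
On this event, the empirical model is accurate whenever all counts are at least $m_0=\lceil C'SLB_0^2\rceil$, for a suitable constant $C'\ge1$.

Theorem 2 of [10] states the following for rewards in $[0,1]$ and any initial state. With probability at least $1-\beta$, UCRL2 collects at least $n\rho-34DS\sqrt{An\ln(n/\beta)}$ in $n>1$ steps. The indicator of a pair has gain at least $1/(D+1)$, since one can repeatedly travel to it and play it. With a large enough constant in $n_0$, every pair is therefore visited at least $m_0$ times in Phase 1, except with probability $SA/T^2\le1/T$. Let $\mathcal E_1$ be the event that this happens and $P^1$ is accurate.

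Condition on a history of Phase 1 in $\mathcal E_1$. Let $n_b$ be the counts before block $b$ of Phase 2. Since $w(1/n_b)\le\rho(1/n_b)$ and $S\ge2$, Lemma 5 shows that the conditional expected reward of the block is at least $B_0\,\rho(1/n_b)/2$. Counts only increase, so $\rho(1/n_b)\ge\Gamma$. The expected total reward of Phase 2 is thus at least $\tau\,\mathbb E\Gamma/2$.

On the other hand, $n_{b+1}(z)-n_b(z)\le B_0\le n_b(z)$. Using $x\le2\ln(1+x)$ on $[0,1]$, the total reward is
$$\sum_{b,z}\frac{n_{b+1}(z)-n_b(z)}{n_b(z)}\le2\sum_{b,z}\ln\frac{n_{b+1}(z)}{n_b(z)}\le2SAL.\qquad∎$$

### B.2 Chaining the Bias Functions

*Proof (Lemma 3).* Let $J=\lfloor\log_2(S/\kappa)\rfloor$ and $\alpha_j=2^{-j}$. Then
$$\alpha_j\ge\kappa/S\ge2/S\quad(j\le J),\qquad S\le2\kappa2^J.$$

**Nets.** Fix $0\le j<J$, so that $\alpha_j\ge2\kappa/S$. Take a maximal subset of $\mathcal X$ with pairwise distances at least $\alpha_j$. It has fewer than $S$ points, since otherwise $S\delta_S\ge2\kappa$. By the definition of $\kappa$, it therefore has at most $\kappa2^j$ points.

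Split $[-\frac12,\frac12]$ into $2^j$ intervals of length $\alpha_j$. Two 1-Lipschitz functions whose values fall in the same interval at each of these points differ by at most $3\alpha_j$ everywhere. Hence $\mathcal R$ has a deterministic $3\alpha_j$-net $\mathcal R_j\subseteq\mathcal R$ in the supremum norm, with $\ln|\mathcal R_j|\le\kappa2^jL$.

For $r\in\mathcal R$, let $r^{(j)}$ be a nearest element of $\mathcal R_j$, and define
$$g_{-1}=0,\qquad g_j=h_{r^{(j)}}\ \ (0\le j<J),\qquad g_J=\hat h_r,\qquad u_j=g_j-g_{j-1}.$$
Then $\hat h_r=\sum_{j=0}^Ju_j$. If $\hat P$ is accurate, (3) and Lemma 5 give $\mathrm{sp}(g_j)\le3D$ and $\mathrm{sp}(u_j)\le4D$.

**Concentration.** Let $\mathcal E_2$ be the part of $\mathcal E_1$ on which $\hat P$ is accurate and, for all $r$, $z$ and $0\le j\le J$,
$$|(\hat P_z-P_z)u_j|\le C\Bigg(\sqrt{\frac{\mathbb Vu_j(z)\,\kappa2^jL}{n(z)}}+\frac{DSL}{n(z)}\Bigg).\tag{9}$$
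For $j<J$, the function $u_j$ lies in a deterministic family of at most $\exp(2\kappa2^jL)$ functions, and $\kappa2^j\le S$. Bernstein's inequality and a union bound give (9) for all these levels, except with probability $1/T$.

For $j=J$, multiply (8) by $|u_J(s')-P_zu_J|$, sum over $s'$ and apply Cauchy–Schwarz. This gives (9) with $S$ in place of $\kappa2^J$, which suffices because $S\le2\kappa2^J$. Together with the two failure events in Appendix B.1, we get $\mathbb P(\mathcal E_2)\ge1-3/T$.

**Variance of the increments.** Work on $\mathcal E_2$, and let $r,\mu$ be as in the lemma. Put
$$\psi_j=\partial g_j-(r-\rho(r)),\qquad -1\le j\le J.$$
We claim that $\psi_j\ge-6\alpha_j$ pointwise.

- For $j=-1$, this follows from $|r-\rho(r)|\le1$.
- For $0\le j<J$, we have $\partial g_j\ge r^{(j)}-\rho(r^{(j)})$. Both $\|r^{(j)}-r\|_\infty$ and $|\rho(r^{(j)})-\rho(r)|$ are at most $3\alpha_j$.
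- For $j=J$, (6) and Lemma 5 give $\psi_J\ge-1/(2S)$.

Balance and near-optimality of $\mu$ bound the mean from above:
$$\langle\mu,\psi_j\rangle\le\frac{3D}{B_0}+\frac1S\le\alpha_j.$$
Since $|\psi_j|\le\psi_j+12\alpha_j$, it follows that $\langle\mu,|\psi_j|\rangle\le13\alpha_j$. Now $\partial u_j=\psi_j-\psi_{j-1}$, so $\langle\mu,|\partial u_j|\rangle\le39\alpha_j$. By (5),
$$\langle\mu,\mathbb Vu_j\rangle\le156D\alpha_j+\frac{4D^2}{B_0}\le157\,D\,2^{-j}.\tag{10}$$

**Summation.** Applying (2) and (3) to the reward $1/n$ gives $\langle\mu,1/n\rangle\le\Gamma+D\Gamma/B_0\le2\Gamma$. Integrate (9) against $\mu$, and use Cauchy–Schwarz and (10). The factors $2^j$ cancel, leaving
$$\big\langle\mu,|(\hat P-P)u_j|\big\rangle\le C\big(\sqrt{D\kappa L\Gamma}+DSL\Gamma\big).$$
Summing over the $J+1\le\log_2S$ levels completes the proof. ∎

### B.3 The Regret

*Proof (Theorem 1).* Condition on a history of Phases 1 and 2 in $\mathcal E_2$.

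We first show that the target is good. By (7) and Lemma 3, $\rho(r)-\hat\rho(r)\le\eta$ for all $r\in\mathcal R$. If $\nu^*$ attains $f^*$, the minimax theorem gives
$$\min_{\nu\in\Omega(\hat P)}\|\nu^*-\nu\|_{\mathcal R}=\max_{r\in\mathcal R}\{\langle\nu^*,r\rangle-\hat\rho(r)\}\le\eta.$$
Hence $f(\hat\nu)\ge f^*-\eta$.

We next show that the target is reached. Let $\mu^b$ be the expectation of $\hat\mu^b$ given the history before block $b$. It is balanced and supported on greedy pairs for $r_b$. By Lemma 5, it satisfies the hypothesis of Lemma 3. Equations (6) and (4) then give
$$\langle\hat\nu-\mu^b,r_b\rangle\le\hat\rho(r_b)-\langle\mu^b,r_b\rangle\le\frac{3D}B+\eta\le3\varepsilon+\eta.\tag{11}$$

Let $y_b=\hat\nu-\hat\mu^b$ and $\beta=\sqrt{SA/(8M)}$. We have $\|y_b\|_2^2\le2$, and $\|r\|_2^2\le SA/4$ on $\mathcal R$. Since projection is nonexpansive, every $r\in\mathcal R$ satisfies
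$$2\beta\langle y_b,r-r_b\rangle\le\|r-r_b\|_2^2-\|r-r_{b+1}\|_2^2+2\beta^2.$$
Sum over $b$ and maximize over $r$. With $\bar\mu=\frac1M\sum_b\hat\mu^b$, this gives
$$\|\hat\nu-\bar\mu\|_{\mathcal R}\le\frac1M\sum_b\langle y_b,r_b\rangle+\sqrt{\frac{SA}{2M}}.$$
The last term is at most $\varepsilon$. By (11), the conditional expectation of the left side is at most $4\varepsilon+\eta$. Also $\|\bar\mu-\hat\mu_T\|_{\mathcal R}\le4\varepsilon$. The conditional regret is therefore at most $8\varepsilon+2\eta$.

Finally, Lemma 2, Jensen's inequality and $\tau\ge\varepsilon T$ give
$$\mathbb E[\eta\mathbb 1_{\mathcal E_2}]\le C\Big(L^2\sqrt{\frac{DSA\kappa}{\tau}}+\frac{L^3DS^2A}{\tau}\Big)\le C(\varepsilon+S\varepsilon^2)\le C\varepsilon.$$
The values of $f$ differ by at most 1, so the complement of $\mathcal E_2$ contributes at most $3/T$. ∎

## C Lower Bound Analysis

### C.1 Reduction to Testing

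*Proof (Lemma 4).* Under $\mathbb P_0$, draw all parameters independently and uniformly from $V^-$. Under $\mathbb P_i$, draw $v^i$ from $V^+$ instead. Let $N_i$ be the number of pulls of arm $i$, and let $G=\{\sum_iN_i\le\gamma T\}$.

The event $G\cap\{N_i\le m\}$ is determined by the first $m$ draws of arm $i$ and by randomness independent of that arm. Condition 3 therefore gives
$$\mathbb P_i(G)\ge\mathbb P_0(G\cap\{N_i\le m\})-\tfrac14.$$
On $G$, at most $K/4$ arms have $N_i>m$. Averaging over $i$ gives $\frac1K\sum_i\mathbb P_i(G)\ge\frac34\mathbb P_0(G)-\frac14$, and so
$$\mathbb P_0(G^c)+\frac1K\sum_i\mathbb P_i(G)\ge\frac12.\tag{12}$$

Condition 2 implies $f^*-f(\nu)\ge\frac1{32}(2\gamma-a(\nu))_+$ on all of $\Omega(P)$. Both sides of this inequality, and of condition 1, are 1-Lipschitz in total variation. By Lemma 1 we may replace $\nu$ by $\hat\mu_T$ at an expected cost of $\zeta=2D\sqrt{S/T}$.

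The average regret is thus at least $\frac\gamma{32}\mathbb P_0(G^c)-\zeta$ under $\mathbb P_0$, and at least $\frac\gamma{32}\mathbb P_i(G)-\zeta$ under $\mathbb P_i$. Give weight $1/2$ to $\mathbb P_0$ and $1/(2K)$ to each $\mathbb P_i$, and apply (12). ∎

Both constructions below use slow transitions and deterministic trees, as in the lower bounds for linear rewards in [10, 12]. A *tree with $u$ leaves* has all its leaves at depth $\lceil\log_Au\rceil$, and $\lceil u/A^i\rceil$ nodes at height $i$. It has at most $3u$ nodes. At an internal node, every action moves to a child, and every child is reached by some action.

The *arm tree* has $\lfloor S/8\rfloor$ leaves and depth $\ell\le D/32$. The arms are the actions $2,\dots,A$ at its leaves, so $K\ge SA/32$. We take
$$\gamma=c_1(DSA\kappa/T)^{1/3}$$
for a small absolute constant $c_1$. Choosing $C_0$ after $c_1$ ensures that $\gamma\le1/(36S)$ and $2D\sqrt{S/T}\le\gamma/256$.

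It remains to verify conditions 1–3 with some $m\ge cD\kappa/\gamma^2$, where $c$ does not depend on $c_1$. For small $c_1$ this gives $\gamma T\le Km/4$, and Theorem 2 follows from Lemma 4. We distinguish two cases, according to a large absolute constant $\kappa_0$.

### C.2 Two Outcomes: $\kappa\le\kappa_0$

**The instance.** Choose $x_0,x_1\in\mathcal X$ at distance 1. The utility is $-p(1-p)$, where $p$ is the mean distance of the outcome from $x_0$. It is 1-Lipschitz. For outcomes in $\{0,1\}\subset[0,1]$ it equals the negative variance, so this case also proves the last claim of the theorem.

The MDP consists of the arm tree, with outcome $x_0$, and one further state with outcome $x_1$. Let $H=D/4$. The further state moves to the root with probability $1/H$ and otherwise stays. A leaf action of *type* $p$ moves to the further state with probability $q(p)$ and otherwise stays, where
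$$1/q(p)=H(1-p)/p-\ell.$$
Action 1 has type $1/3$. An arm with parameter $v$ has type $2/3+v\gamma$, and $V^\pm=\{\pm1\}$. Since $H\ge8\ell\ge8$, arms satisfy $5H/24\le1/q\le H$ and $q\le3/5$. The diameter is at most $2H+2\ell\le D$.

**Conditions 1 and 2.** The vertices of $\Omega(P)$ are stationary distributions of deterministic policies. Each such policy cycles through one leaf action. If its type is $p$, the cycle has mean length $H/p$, so outcome $x_1$ has frequency $p$. If the action is an arm, it is played at least $1/9$ of the time. Write $\nu\in\Omega(P)$ as a mixture of vertices, and let $\lambda$ be the total weight of those that use an arm. Then $\lambda/9\le a(\nu)\le\lambda$.

In a null instance, $f^*\ge-2/9$. Splitting the variance into its parts within and between behaviors, as in [19], gives
$$-f(\nu)=\frac29+\lambda\Big(\frac\gamma3-\gamma^2\Big)+\lambda(1-\lambda)\Big(\frac13-\gamma\Big)^2\ge\frac29+\frac{\lambda\gamma}4+\frac{\lambda(1-\lambda)}{16}.$$
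The excess over $2/9$ is at least $\lambda/32$ if $\lambda\le1/2$, and at least $\gamma/8$ otherwise. This is condition 1.

In a planted instance, $f^*\ge-2/9+\gamma/3$. If $a(\nu)\le2\gamma$, then $\lambda\le1/2$. The frequency of $x_1$ then lies in $[1/3,2/3]$, so $f(\nu)\le-2/9$. This is condition 2.

**Condition 3.** The two arm laws are Bernoulli, with parameters in $[1/H,3/5]$ that differ by $O(\gamma/H)$. Their Kullback–Leibler divergence is therefore $O(\gamma^2/D)$. Pinsker's inequality gives condition 3 with $m=\lfloor cD/\gamma^2\rfloor$, which suffices because $\kappa\le\kappa_0$.

### C.3 Many Outcomes: $\kappa>\kappa_0$

**The instance.** Let $k_0$ attain the maximum in Definition 3. Put $\delta=\delta_{k_0}$ and $k=\lfloor k_0/16\rfloor$. Since $k_0\ge\kappa>\kappa_0$, we may assume that $k$ exceeds any given absolute constant. Moreover, $k\delta\ge\kappa/32$ and $\delta\ge2/S$. Set
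$$q=4\delta/D\le1/8,\qquad\theta=4\gamma/\delta\le1.$$

Take $k_0$ points at pairwise distances at least $\delta$, and a pair of points at distance 1. At least half of the $k_0$ points are at distance at least $1/2$ from the same member $x_0$ of the pair. Among them, choose distinct points $y$ and $y_{j,\sigma}$, for $j\le k$ and $\sigma=\pm1$.

The MDP consists of a safe state $\bot$, the arm tree, and an *access tree* with $2k+1$ leaves. These leaves are the root of the arm tree and $2k$ *holding states* $(j,\sigma)$. There are at most $3S/4+4\le S$ states. The outcome is $x_0$ at $\bot$, $y_{j,\sigma}$ at $(j,\sigma)$, and $y$ elsewhere. The remaining transitions are as follows, with unassigned probability going to a self-loop.

- At $\bot$, action 1 stays. Other actions move to the root of the access tree with probability $2/D$.
- At a holding state, action 1 moves to $\bot$. Other actions move to the root of the arm tree with probability $q$.
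- At a leaf of the arm tree, action 1 moves to $\bot$. An arm with parameter $v\in\{\pm1\}^k$ moves to $(j,\sigma)$ with probability $q(1+\theta\sigma v_j)/(2k)$.

Travelling through $\bot$ shows that the diameter is at most $D/2+4\lceil\log_AS\rceil+1\le D$.

**The parameters and condition 3.** We use a second-moment form of the soft-covering argument of [22]. Draw $V^+$ and $V^-$ independently, each consisting of $W=\lceil e^{k/300}\rceil$ independent uniform sign vectors. By Hoeffding's inequality [20],
$$\langle v,v'\rangle\le k/8\quad\text{for all }v\in V^+,\ v'\in V^-,\tag{13}$$
except with probability $W^2e^{-k/128}<1/2$.

Let $Q_0$ be the arm law with $\theta=0$. Then $\int(dQ_v/dQ_0)^2\,dQ_0=1+q\theta^2$. Take $m=\lfloor k/(600q\theta^2)\rfloor$. The densities of the two mixtures in condition 3 are independent averages of $W$ i.i.d. random elements of $L^2(Q_0^{\otimes m})$. Their expected squared distance is therefore at most
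$$2(1+q\theta^2)^m/W\le2e^{-k/600}.$$
For large $k$, this squared distance is at most $1/4$ with probability greater than $1/2$. In that case the total variation distance is at most $1/4$. We fix $V^\pm$ satisfying both this property and (13). Since $q\theta^2=64\gamma^2/(\delta D)$, we have $m\ge cD\kappa/\gamma^2$.

**The utility.** Define $g_0$, and $g_v$ for $v\in V^+$, by the following values.

| | $x_0$ | $y$ | $y_{j,\sigma}$ |
|---|---|---|---|
| $g_0$ | $\gamma/4$ | $\gamma/4-1/2$ | $\gamma/4-1/2$ |
| $g_v$ | $-1/4$ | $0$ | $\sigma v_j\delta/4$ |

These functions are 1-Lipschitz on the listed points, so they extend to 1-Lipschitz functions on $\mathcal X$. The utility of a measure is the largest of their integrals. With $r_0=g_0\circ\phi$ and $r_v=g_v\circ\phi$,
$$f(\nu)=\max\Big\{\langle\nu,r_0\rangle,\ \max_{v\in V^+}\langle\nu,r_v\rangle\Big\},\qquad\langle\nu,r_0\rangle\le\frac\gamma4-\frac{a(\nu)}2.$$

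**Shortcuts do not pay.** Fix $\nu\in\Omega(P)$. Write $\nu(s)$ for the mass of state $s$ and $\nu_i$ for the mass of arm $i$. The flow $F$ out of $\bot$ equals the flow into it from other states, and $F\le2\nu(\bot)/D$.

For a holding state $o$, let $I_o$ be its inflow from the arms, $I'_o$ its inflow from the access tree, and $O_o$ its outflow to $\bot$. Conservation of flow gives
$$I_o+I'_o=O_o+q(\nu(o)-O_o).$$
Both $\sum_oI'_o$ and $\sum_oO_o$ are at most $F$. Therefore
$$\sum_o\Big|\nu(o)-\frac{I_o}q\Big|\le\frac{2F}q\le\frac{\nu(\bot)}\delta,\qquad\text{where}\quad\frac{I_{(j,\sigma)}}q=\sum_i\nu_i\frac{1+\theta\sigma v^i_j}{2k}.$$
Replacing each $\nu(o)$ by $I_o/q$ changes $\langle\nu,r_v\rangle$ by at most $\nu(\bot)/4$. This is offset by the reward $-1/4$ at $\bot$. Since $\delta\theta/4=\gamma$, we obtain
$$\langle\nu,r_v\rangle\le\gamma\sum_i\nu_i\frac{\langle v,v^i\rangle}k,\tag{14}$$
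with equality if $\nu(\bot)=0$.

**Conditions 1 and 2.** In a null instance, staying at $\bot$ shows that $f^*\ge\gamma/4$. By (13) and (14),
$$f(\nu)\le\max\{\gamma/4-a(\nu)/2,\ \gamma/8\}.$$
This gives condition 1.

In a planted instance with $v^i\in V^+$, consider the policy that cycles through arm $i$ and never visits $\bot$. Since $\ell\le1/q$, it has
$$\nu_i=\frac{1/q}{2/q+\ell}\ge\frac13.$$
Equality in (14) with $v=v^i$ gives $f^*\ge\gamma/3$. On the other hand, if $a(\nu)\le2\gamma$, then (14) gives $f(\nu)\le\max\{\gamma/4,2\gamma^2\}=\gamma/4$. The difference is at least $\gamma/12$, which gives condition 2 and completes the proof of Theorem 2. ∎
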